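# A Square Law for Hierarchical Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Speculative Decoding (HSD; Mohri et al., 2025) accelerates a language model with a stack of draft models, and has been measured to run up to about 1.2× faster than the best single drafter. We determine how large this advantage can become. Suppose the best single drafter in a pool gives speedup $s$. Under the IID latency formula that HSD optimizes, two drafters give speedup at most $s^2$, and this is tight for every $s$. No number of drafters gives more than $\frac{e}{e-1}s^2$, and if no single drafter helps, then no hierarchy does. When the baseline is the best hierarchy of $d$ drafters, the exponent $2$ becomes exactly $1+1/d$. Finally, we drop the IID assumption and find the exact ceiling for arbitrary models. It is asymptotic to $6s^2$, and at $s=1$ it equals $1/(2\ln 2-1)\approx 2.59$.

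## Introduction

In speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023), a cheap drafter guesses several tokens and the target model checks them in one forward pass. Mohri et al. (2025) extend this to a hierarchy in which each drafter checks the one below it. They give a formula for the latency of a hierarchy and minimize it in polynomial time.

Their optimizer finds the best hierarchy for a given pool of drafters, but it does not say how much a hierarchy can be worth. Their hand-built examples beat the best single drafter by about 1.34×, and they expect that better configurations exist. In those examples, all drafters beyond the second together add at most about 7%.

We show that the advantage is unbounded, but that it is limited by the speedup $s$ of the best single drafter. Our contributions are as follows:

1. **Square law.** Under the HSD latency formula, two drafters give speedup at most $s^2$, with no loss in the constant. Three drafters can exceed $1.13s^2$, but no hierarchy exceeds $1.582s^2$ (Sections 2.3 and 2.4).
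2. **Value of depth.** For every $d$, there are pools in which $d+1$ drafters are polynomially faster than any $d$ of them. We determine the exponent (Section 2.5).
3. **Arbitrary models.** For the algorithm itself, with no independence assumption, we find the largest possible speedup for every $s$ (Section 3).

Section 4 compares the bounds with the measurements of Mohri et al. Three of their five reported speedups are within about 2% of $s^2$.

## Related Work

**Hierarchies of drafters.** Stacked drafters appear in Spector and Ré (2023), Z. Chen et al. (2024) and Sun et al. (2024). Z. Chen et al. compute the speedup of a two-drafter cascade under independent acceptances. Wang et al. (2025) and Ning et al. (2025) give conditions under which inserting a model helps. The closest work is Mohri et al. (2025), whose algorithm and objective we study. They also observe that acceptance rates obey a triangle inequality, on which our bounds rely. These papers evaluate or select a configuration. To our knowledge, none bounds the best hierarchy in terms of the best shallower one.

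**Limits of speculative decoding.** Yin et al. (2024) show that, with one drafter, the optimal expected number of token-level rejections is a sum of total variation distances. Our Lemma 3.2 extends this accounting to several levels. Pankratov and Alistarh (2025) bound the tokens accepted per pass from a draft tree of given size. Both papers treat drafting as free, whereas a hierarchy exists to reduce the cost of drafting.

**Techniques.** One step of Lemma 2.2 is a "new better than used" comparison from renewal theory (Barlow and Proschan, 1975). The draft length in Appendix A.3 is balanced like a checkpoint interval (Young, 1974). The example in Section 3.3 is in the spirit of the equal-revenue distribution of auction theory.

## 1 Background

We are given a target model and a finite pool of drafters. A forward pass of drafter $i$ costs $c_i>0$, however many tokens it verifies. A pass of the target costs $1$.

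A verifier with next-token distribution $p$ accepts a draft token $y\sim q$ with probability $\min\{1,p(y)/q(y)\}$. Otherwise it replaces $y$ with a sample from the normalization of $(p-q)_+$. The resulting token has law $p$, and a rejection has probability $\mathrm{TV}(p,q)$ (Leviathan et al., 2023).

**The algorithm.** A hierarchy is a sequence of distinct drafters, renumbered as levels $1,\dots,d$, together with positive integer buffers $T_1,\dots,T_d$. The target is level $d+1$.

When called, level $1$ samples $T_1$ tokens autoregressively. Higher levels work in *rounds*. In one round, level $j$ calls level $j-1$, verifies the draft in one pass, and keeps the accepted prefix. It then creates one token, which either replaces the first rejected token or extends a fully accepted draft. A level $j\le d$ returns its tokens once it holds at least $T_j$ of them.

**Acceptance rates.** The acceptance rate of two models is one minus their total variation distance, averaged over a fixed distribution of contexts. One minus the acceptance rate therefore satisfies the triangle inequality. We write $\alpha_j$ for the rate between level $j$ and the target, and call $\epsilon_j=1-\alpha_j$ the *error* of level $j$. We write $a_j$ for the rate between levels $j-1$ and $j$.

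**The latency formula.** Let
$$\phi_a(T)=1+a+\dots+a^T .$$
With IID acceptances at rate $a$, a round on $T$ draft tokens yields $\min\{G,T+1\}$ tokens, where $G\ge1$ is geometric with parameter $1-a$. The mean yield is $\phi_a(T)$. Let $\gamma(a,T,n)$ be the expected number of independent such rounds needed to collect at least $n$ tokens. It is nonincreasing in $a$.

With $\gamma_j=\gamma(a_j,T_{j-1},T_j)$, the latency per token that Mohri et al. optimize is
$$
L=\frac{1+f_d}{\phi_{\alpha_d}(T_d)},\qquad\text{where}\quad f_1=T_1c_1,\quad f_j=\gamma_j\,(c_j+f_{j-1}). \tag{1}
$$
This formula counts exactly $T_j$ tokens per call to level $j$, and so ignores any overshoot of the buffer. Section 2 takes (1) as the definition of latency. Section 3 treats the actual running time.

Let $S_d$ be the supremum of $1/L$ over hierarchies with at most $d$ drafters, where plain decoding has $L=1$. Let $S_\infty=\sup_d S_d$.

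## 2 The Square Law

### 2.1 Motivation

One might try to bound the speedup of two drafters by multiplying two factors: how much level $1$ accelerates level $2$, and how much level $2$ accelerates the target. This does not give $S_1^2$. Level $1$ may be much closer to level $2$ than to the target, so the first factor can far exceed $S_1$.

The extra agreement, however, consists of mistakes that the two drafters share. These make a draft cheaper to produce, but they also make the target reject it sooner. Lemma 2.2 weighs the two effects against each other.

### 2.2 Preliminaries

For $s\ge 1$, call a pair $(c,\alpha)$ *$s$-bounded* if
$$
\phi_\alpha(k)\le s(1+kc)\qquad\text{for all integers }k\ge0. \tag{2}
$$
The cost and acceptance rate of every drafter in the pool form an $S_1$-bounded pair. Throughout, $\epsilon=1-\alpha$ and
$$\eta=\min\{s-1,\;1/e\}.$$

**Lemma 2.1.** *If $(c,\alpha)$ is $s$-bounded, then $1-s(c+\epsilon)\le\eta$.*

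*Proof.* Taking $k=1$ in (2) gives $sc\ge 2-\epsilon-s$, and hence $s(c+\epsilon)\ge 2-s$.

If $\epsilon>0$, taking $k=\lfloor1/\epsilon\rfloor$ gives
$$1-1/e\le 1-\alpha^{k+1}=\epsilon\,\phi_\alpha(k)\le s(\epsilon+c).$$
If $\epsilon=0$, letting $k\to\infty$ gives $sc\ge1$. ∎

The next lemma is the main step. It bounds the target's yield from a buffer in terms of the number of rounds spent filling it.

**Lemma 2.2.** *Let $(c,\alpha)$ be $s$-bounded, let $0\le b\le\alpha$, and let $0\le a\le 1-\alpha+b$. For integers $T,n\ge1$, put $\Phi=\phi_b(T)$ and $\gamma=\gamma(a,T,n)$. Then*
$$
\phi_\alpha(n)\le s+\Phi\,\bigl(1-s\epsilon+sc(\gamma-1)\bigr). \tag{3}
$$

*Proof.* Put $r=\alpha-b$. Since $\gamma$ is nonincreasing in $a$, we may assume $a=1-r$.

Label the positions $1,2,\dots$ independently as *easy*, *hard* or *fatal*, with probabilities $b$, $r$ and $\epsilon$. Split the positions into rounds. A round ends at its first hard position or at its $(T+1)$-th position, whichever comes first. These round lengths have the law that defines $\gamma$. Call position $t$ *alive* if none of the positions $1,\dots,t$ is fatal. Set $u_0=v_0=1$, and for $t\ge1$ let
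$$u_t=\Pr[\text{a round ends at }t],\qquad v_t=\Pr[\text{a round ends at }t\text{ and }t\text{ is alive}].$$
Then $\gamma=\sum_{t=0}^{n-1}u_t$.

*Step 1: counting alive positions.* Consider a round with no fatal position before it. For $k\le T+1$, its $k$-th position exists and is alive with probability $b^{k-1}\alpha$. So the round contains $\alpha\Phi$ alive positions in expectation. The rounds that start at or before $n$ cover $1,\dots,n$, and therefore
$$
\phi_\alpha(n)\le Y:=1+\alpha\Phi\sum_{t=0}^{n-1}v_t. \tag{4}
$$
We show that $Y$ is at most the right side of (3). If $\alpha=0$, then $Y=\Phi=1$ and this is clear. If $\alpha=1$, then $Y=1+\Phi\gamma$ and $sc\ge1$, and it is again clear. So assume $0<\alpha<1$.

Counting alive positions over all rounds gives $\alpha/\epsilon=\alpha\Phi\sum_{t\ge0}v_t$. Hence
$$\sum_{t\ge1}v_t=\rho/\epsilon,\qquad\text{where }\rho=1/\Phi-\epsilon\ge0 .$$

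*Step 2: $v_t\le\alpha^{t-1}u_t$ for $t\ge1$.* Let $k$ be the number of positions in $1,\dots,t$ after the last hard one, with $k=t$ if none is hard. A round ends at $t$ exactly when $T+1$ divides $k$.

Such a value $k<t$ contributes $ra^k$ to $u_t$ and $\alpha^{t-k-1}rb^k$ to $v_t$. The value $k=t$, if divisible by $T+1$, contributes $a^t$ to $u_t$ and $b^t$ to $v_t$. The claim follows term by term, because $b=\alpha-r\le\alpha a$.

*Step 3: partial sums.* We claim that for every $m\ge1$,
$$
\sum_{t=1}^m v_t\le\sum_{t=1}^m\rho\,\alpha^{t-1}. \tag{5}
$$
Condition on $m$ being alive. Compare the process with a copy that uses the same labels but starts a fresh round at $m+1$. Before the first hard position after $m$, both end a round every $T+1$ positions, and the original does so no later than the copy. From that hard position on, the two coincide.

So the original has at least as many round ends as the copy in every interval $(m,t]$. In particular, it has at least as many before the next fatal position. Thus $\sum_{t>m}v_t\ge\alpha^m\rho/\epsilon$, which is equivalent to (5).

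*Step 4: summation by parts.* The weights $w_t=(\alpha-sc\,\alpha^{1-t})_+$ are nonnegative and nonincreasing. Using Step 2, and then (5) with summation by parts,
$$
\sum_{t=1}^{n-1}(\alpha v_t-sc\,u_t)\le\sum_{t=1}^{n-1}w_tv_t\le\rho\sum_{t=1}^{n-1}(\alpha^t-sc)_+ .
$$
The last sum equals $\phi_\alpha(k)-1-sck$ for some $k\ge0$, so by (2) it is at most $s-1$. Substituting into (4),
$$
Y\le1+\Phi\bigl(\alpha+sc(\gamma-1)+\rho(s-1)\bigr).
$$
Since $\Phi\rho=1-\epsilon\Phi$, the right side equals that of (3). ∎

### 2.3 Main theorem

**Theorem 2.3 (Square law).** *Consider any pool, and let $s=S_1$ and $\eta=\min\{s-1,1/e\}$. For every $d\ge2$,*
$$S_d\le s^2\,(1+\eta+\dots+\eta^{d-2}).$$
*In particular,*
$$S_2\le S_1^2\qquad\text{and}\qquad S_\infty\le\frac{S_1^2}{1-\eta}\le\frac{e}{e-1}\,S_1^2 ,$$
*and $S_1=1$ implies $S_\infty=1$.*

*Proof.* Fix a hierarchy with $d\ge2$ drafters. Replace each cost $c_j$ by $\min\{c_j,1/s\}$. This does not increase $L$, and it preserves (2) because $\phi_\alpha(k)\le s+k$. So we may assume $sc_j\le1$.

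Define $A_1=s$ and $A_j=s+\eta A_{j-1}$, a nondecreasing sequence. The claimed bound is $W=sA_{d-1}$. We prove by induction that for $1\le j\le d$,
$$
\phi_{\alpha_j}(T_j)\le A_j+Wf_j. \tag{6}
$$
For $j=1$, this follows from (2) and $W\ge s$.

For $j\ge2$, put $b=\min\{\alpha_{j-1},\alpha_j\}$. The triangle inequality gives $1-a_j\ge\alpha_j-b$, so Lemma 2.2 applies with $T=T_{j-1}$ and $n=T_j$. By the inductive hypothesis,
$$\Phi=\phi_b(T_{j-1})\le A_{j-1}+Wf_{j-1}.$$
Let $Q$ be the positive part of $1-s\epsilon_j+sc_j(\gamma_j-1)$. Lemma 2.1 gives $Q\le\eta+sc_j\gamma_j$, and $sc_j\le1$ gives $Q\le\gamma_j$. Therefore
$$
\begin{aligned}
\phi_{\alpha_j}(T_j)&\le s+A_{j-1}Q+Wf_{j-1}Q\\
&\le s+\eta A_{j-1}+sA_{j-1}c_j\gamma_j+Wf_{j-1}\gamma_j\\
&\le A_j+W\gamma_j(c_j+f_{j-1}),
\end{aligned}
$$
which is (6).

Finally, $s-\eta\ge1$ and $A_{d-1}\ge s$ imply $A_d=s+\eta A_{d-1}\le W$. So (6) at $j=d$ gives $\phi_{\alpha_d}(T_d)\le W(1+f_d)$, that is, $1/L\le W$. ∎

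### 2.4 Tight examples

The examples in this section and the next use the vocabulary $\{0,1\}$. The target always emits $0$. A drafter with error $\epsilon$ emits $1$ with probability $\epsilon$, whatever the context. Two drafters then have acceptance rate $1-|\epsilon-\epsilon'|$. All our examples use nondecreasing buffers, as the optimizer of Mohri et al. requires.

**Proposition 2.4.**

*(a) For every $s\ge1$, the supremum of $S_2$ over pools with $S_1=s$ is exactly $s^2$.*

*(b) For every sufficiently large integer $s$, some pool has $S_1=s$ and $S_3>1.13\,s^2$.*

*Proof.* We use the identity $\gamma(a,T,T)=1+(T-1)(1-a)$. It holds because one extra round is needed for each rejection among the first $T-1$ positions.

(a) Take two drafters whose costs and errors are $(\delta,1/s)$ and $(1/s,0)$. Alone, the first gives speedup at most $s$. The second gives $(T+1)/(1+T/s)$, whose supremum is $s$. So $S_1=s$. With $T_1=T_2=T$ and $\delta=T^{-2}$, the hierarchy has speedup
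$$\frac{T+1}{1+\bigl(1+(T-1)/s\bigr)(1/s+1/T)},$$
which tends to $s^2$ as $T\to\infty$.

(b) Insert between these two a drafter with cost $0.1/s$ and error $\epsilon=0.67/s$. For every $k$,
$$\phi_{1-\epsilon}(k)-0.1k\le1+\int_0^\infty(e^{-\epsilon t}-0.1)_+\,dt=1+\frac{0.9-0.1\ln10}{0.67}\,s .$$
Since $0.9-0.1\ln10<0.6698$, this is at most $s$ for large $s$. So $S_1$ is still $s$.

Take $T_1=T_2=5s$, which gives $\gamma_2\le2.65$. Let $\delta\to0$ and $T_3\to\infty$. By the renewal theorem, $\gamma_3/T_3\to1/\phi_{1-\epsilon}(5s)$. The speedup therefore tends to
$$\frac{\phi_{1-\epsilon}(5s)}{1/s+0.1\gamma_2/s}\ge\frac{1-e^{-3.35}}{0.67\cdot1.265}\,s^2>1.13\,s^2 .\qquad∎$$

### 2.5 The value of depth

The ceiling in Theorem 2.3 barely grows with depth. On a particular pool, however, each additional level can matter a great deal.

**Theorem 2.5.** *Let $d\ge1$ and $C_d=4\cdot7^{d+1}$. Every pool satisfies*
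$$S_\infty\le C_d\,S_d^{\,1+1/d}.$$
*Conversely, there are pools of $d+1$ drafters with $S_d$ arbitrarily large and*
$$S_{d+1}\ge S_d^{\,1+1/d}/C_d .$$

In these pools, costs grow and errors shrink geometrically with the same ratio $B$. Omitting any one drafter loses a factor of order $B$. The proof is in Appendix A.1.

## 3 Hierarchies of Arbitrary Models

We now drop the IID assumption and formula (1). The models may depend on the context in any way, and each level returns all the tokens it holds, including any overshoot.

### 3.1 Preliminaries

Fix a prompt and a length $n$. The target runs rounds until it has output at least $n$ tokens. The *actual speedup* is $n$ divided by the expected total cost. Let $\widehat S_1$ be its supremum over hierarchies with at most one drafter, and let $\widehat S_\infty$ be its supremum over all hierarchies.

For $c,x\in[0,1]$ and $s\ge1$, define
$$
g(c,x)=\inf_{T\in\{0,1,2,\dots\}}\frac{(1+Tc)(1+Tx)}{T+1},\qquad
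\mathcal R_s=\{(c,x)\in[0,1]^2: g(c,x)<1/s\}.
$$
We will see that a drafter whose cost and average error lie in $\mathcal R_s$ gives speedup above $s$ on its own. The next theorem says that the area of this region is the least latency a hierarchy can reach.

**Theorem 3.1.** *For every $s\ge1$, the supremum of $\widehat S_\infty$ over all models, prompts and lengths with $\widehat S_1\le s$ is exactly*
$$F(s)=1/\operatorname{area}(\mathcal R_s).$$
*Moreover, $F(1)=1/(2\ln2-1)$ and $6(s-1)^2\le F(s)\le6s^2$.*

We prove the two directions in Sections 3.2 and 3.3, and evaluate $F$ in Appendix A.3.

The function $g$ is symmetric and nondecreasing in each argument, and $g(c,1)=1$. Let
$$h(c)=\min\{x\in[0,1]:g(c,x)\ge1/s\}.$$
The minimum exists because the set is a nonempty intersection of closed sets. The function $h$ is nonincreasing, and $\operatorname{area}(\mathcal R_s)=\int_0^1h$.

Every forward pass creates exactly one token. Let $X_t$ be the $t$-th output token, and let $B_t$ be the level whose pass created it. Write $p_j$ for the next-token distribution of level $j$ and $p$ for that of the target. The following lemma is proved in Appendix A.2.

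**Lemma 3.2.** *The output $X$ has the target's law. For every level $j$ and position $t$,*
$$\Pr[B_t>j]\ge\mathbb E\,\mathrm{TV}\bigl(p_j(\cdot\mid X_{<t}),\,p(\cdot\mid X_{<t})\bigr).$$

### 3.2 Latency lower bound

Suppose $\widehat S_1\le s$. Define the average error of drafter $j$ by
$$x_j=\frac1n\Bigl(1+\sum_{t=1}^{n-1}\mathbb E\,\mathrm{TV}\bigl(p_j(\cdot\mid X_{<t}),p(\cdot\mid X_{<t})\bigr)\Bigr)\in[0,1].$$
It does not depend on the hierarchy, since $X$ always has the target's law.

First run drafter $j$ alone with buffer $T$. Let $R$ be the number of rejections at the first $n-1$ output positions. Given the past, a drafted position is rejected with probability equal to the total variation distance there. Hence $\mathbb E R\le nx_j-1$.

Every round but the last ends before position $n$, and it either ends in a rejection or yields $T+1$ tokens. So there are at most $1+R+(n-1-R)/(T+1)$ rounds. In expectation this is at most $n(1+Tx_j)/(T+1)$, and each round costs $1+Tc_j$. Since $\widehat S_1\le s$, we conclude that
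$$
x_j\ge h(c_j)\qquad\text{whenever }c_j\le1. \tag{7}
$$

Now run any hierarchy. For $z\in[0,1)$, let $P(z)$ be the number of passes that cost more than $z$. We claim that $\mathbb E P(z)\ge nh(z)$.

If every level costs more than $z$, then $P(z)\ge n$. Otherwise, let $j$ be the highest level with $c_j\le z$. Every pass above level $j$ is counted by $P(z)$. There is one such pass for each $t<n$ with $B_t>j$. The target's last pass is one more, since it creates a token at position $n$ or later. By Lemma 3.2 and (7),
$$\mathbb E P(z)\ge nx_j\ge nh(c_j)\ge nh(z).$$

The total cost is at least $\int_0^1P(z)\,dz$, so its expectation is at least $n\int_0^1h$. This proves $\widehat S_\infty\le F(s)$.

### 3.3 Matching example

Fix $N\ge2$, let $n$ be any multiple of $N$, and split the output positions into blocks of length $N$. The target always emits $0$. For $j=1,\dots,N$, drafter $j$ emits $0$ at the first $j$ positions of each block and $1$ at the others. Its cost is
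$$c_j=\max\{h(y_j),1/N\},\qquad\text{where } y_j=\max\{N-j-1,\,0\}/N .$$

*No single drafter beats $s$.* Run drafter $j<N$ with buffer $T$. The tokens at the last $N-j$ positions of each block must be created by the target, so each of them ends a round. The number of rounds per block is therefore at least
$$\frac{j+1}{T+1}+(N-j-1)=N\,\frac{1+Ty_j}{T+1}.$$
For $j=N$, there are at least $n/(T+1)$ rounds in total. In both cases the cost per token is at least $g(c_j,y_j)$. By the symmetry of $g$ and the choice of $c_j$, this is at least $1/s$.

*The full hierarchy approaches $F(s)$.* Use all $N$ drafters in order, with $T_j=j$ for $j<N$ and $T_N=n$. In each block, level $j$ receives the first $j-1$ tokens, accepts them, and creates the $j$-th. Nothing is ever rejected, and the target makes a single pass. Since $h$ is nonincreasing and at most $1$, the cost per token is
$$\frac1N\sum_{j=1}^Nc_j+\frac1n\le\int_0^1h+\frac4N .$$
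Letting $N\to\infty$ shows that the supremum in Theorem 3.1 is $F(s)$. ∎

At $s=1$, this gives pools in which no drafter helps on its own while the hierarchy is nearly 2.59 times faster than the target. Under formula (1), Theorem 2.3 rules this out. The example has no overshoot, so the difference comes entirely from errors that arrive in regular bursts. With two drafters, overshoot alone cannot break the square law.

**Proposition 3.3.** *Suppose the next-token distributions do not depend on the context. Then, as $n\to\infty$, the actual speedup of any fixed two-drafter hierarchy tends to a limit that is at most $S_1^2$.*

The proof is in Appendix A.4.

## 4 Comparison with reported speedups

Every hierarchy in the main experiments of Mohri et al. has two drafters. The table places their reported speedups next to the ceilings of Theorem 2.3, evaluated at their single-drafter speedup $s$. We ran no new experiments.

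| Model and dataset | Single drafter, $s$ | HSD | Two-drafter ceiling | Any-depth ceiling |
|---|---|---|---|---|
| LayerSkip 7B, CNN-DM | 1.62 | 1.76 | 2.62 | 4.15 |
| LayerSkip 13B, CNN-DM | 1.20 | 1.41 | 1.44 | 1.80 |
| LayerSkip 70B, CNN-DM | 1.58 | 1.77 | 2.50 | 3.95 |
| Gemma2 9B, CNN-DM | 1.03 | 1.06 | 1.06 | 1.09 |
| Gemma2 9B, XSUM | 1.08 | 1.15 | 1.17 | 1.27 |

All five measurements respect the square law, and three nearly attain it. These are wall-clock figures, while the theorem concerns formula (1), so the comparison is only as accurate as that formula. To that accuracy, no better pair of drafters can noticeably improve those three rows without also improving the single-drafter baseline.

## 5 Conclusion

A hierarchy can square the speedup of the best single drafter, and up to a constant it can do no more. The best constant is $1$ for two drafters under the IID formula, and $6$ for arbitrary models at arbitrary depth.

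We have not determined the best constant for arbitrary depth under the IID formula. It lies between $1.13$ and $e/(e-1)\approx1.582$. Our bounds also concern token-by-token verification of a single draft, as in HSD. We leave open whether similarly sharp laws hold for draft trees or block verification.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.5

The first lemma finds good drafters inside a fast hierarchy. The second builds a fast hierarchy from good drafters. The target counts as a level with cost $1$ and error $0$.

**Lemma A.1.** *Consider a hierarchy with latency $L$, and let $\theta\ge L$. Then some level costs at most $\theta$, and the highest such level has error at most $2L/\theta$.*

*Proof.* Suppose there are $D$ drafters. Put $\gamma_1=T_1$, $N_{D+1}=1/\phi_{\alpha_D}(T_D)$ and $N_j=\gamma_jN_{j+1}$. Then (1) reads $L=\sum_{j=1}^{D+1}c_jN_j$. Also put $M_{D+1}=1$, $M_j=T_jN_{j+1}$ for $j\le D$, and $U_j=\sum_{k>j}N_k$.

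For $2\le j\le D$, Wald's identity gives $\gamma_j\phi_{a_j}(T_{j-1})\ge T_j$. Hence $M_j\le N_j\phi_{a_j}(T_{j-1})$, and this also holds for $j=D+1$. Using $\phi_a(T)\le T+1$ and $(1-a)\phi_a(T)\le1$, we get
$$M_j\le N_j+M_{j-1}\qquad\text{and}\qquad N_j\ge(1-a_j)M_j .$$

The first inequality yields $M_j\ge1-U_j$ for all $j\ge1$. Since $M_1=N_1$, it follows that $U_0\ge1$. The second inequality then yields $1-U_{j-1}\le a_j(1-U_j)$ for $j\ge2$. By the triangle inequality,
$$1-U_j\le\prod_{k>j}a_k\le e^{-\sum_{k>j}(1-a_k)}\le e^{-\epsilon_j}\le1-\epsilon_j/2 .$$

If all levels cost more than $\theta$, then $L>\theta U_0\ge\theta$, a contradiction. For the highest level $j$ with $c_j\le\theta$, we have $L\ge\theta U_j\ge\theta\epsilon_j/2$. ∎

**Lemma A.2.** *Consider a hierarchy of $m\ge0$ drafters with nondecreasing buffers, and put $T_0=1$. Suppose that $\epsilon_j\le2/T_j$ for $1\le j\le m$, and that $c_{j+1}\le\Lambda T_j$ for $0\le j\le m$. Then $L\le7^m\Lambda$.*

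*Proof.* For $m=0$, we have $L=1\le\Lambda$. Let $m\ge1$.

Every round ends in a rejection or has full length, so $\gamma(a,T,n)\le1+n(1-a)+n/(T+1)$. The triangle inequality gives $1-a_j\le4/T_{j-1}$. Hence $\gamma_j\le6T_j/T_{j-1}$.

Put $z_j=\Lambda+f_j/T_j$. Then $z_1\le2\Lambda$ and $z_j\le\Lambda+6z_{j-1}\le7z_{j-1}$.

Finally, $1=\epsilon\phi_\alpha(T)+\alpha^{T+1}$ and $\alpha^{T+1}\le\phi_\alpha(T)/(T+1)$. So $1/\phi_{\alpha_m}(T_m)\le3/T_m$, and $L\le3z_m\le7^m\Lambda$. ∎

*Upper bound.* Take any hierarchy with latency $L\le1$, and let $B=\lceil L^{-1/(d+1)}\rceil$. For $k=1,\dots,d+1$, let $J(k)$ be the highest level that costs at most $LB^k$. The function $J$ is nondecreasing, and $J(d+1)$ is the target.

Let $i_1<\dots<i_{m+1}$ be the distinct values of $J$, so that $m\le d$. Let $k_j$ be the largest $k$ with $J(k)=i_j$, and put $k_0=0$. By Lemma A.1, level $i_j$ has error at most $2B^{-k_j}$. Level $i_{j+1}=J(k_j+1)$ costs at most $LB^{k_j+1}$.

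Apply Lemma A.2 to the drafters $i_1,\dots,i_m$, with $T_j=B^{k_j}$ and $\Lambda=LB$. This gives
$$1/S_d\le7^dLB\le2\cdot7^dL^{d/(d+1)} .$$
Rearranging, $1/L\le C_dS_d^{1+1/d}$.

*Example.* Fix an integer $B\ge2$. For $i=1,\dots,d+1$, give drafter $i$ cost $c_i=B^{i-d-2}$ and error $B^{-i}$, realized as in Section 2.4. The target has cost $c_{d+2}=1$. Lemma A.2, with $T_i=B^i$ and $\Lambda=B^{-d-1}$, gives $S_{d+1}\ge(B/7)^{d+1}$.

Now take a hierarchy that omits some drafter $i$, and let $L$ be its latency. If $L\ge c_{i+1}$, then $L\ge B^{-d}$. Otherwise, apply Lemma A.1 with $\theta\in[L,c_{i+1})$. The level it provides is a drafter of index at most $i-1$, so $B^{1-i}\le2L/\theta$. Letting $\theta\uparrow c_{i+1}$ gives $L\ge B^{-d}/2$.

Thus $S_d\le2B^d$, and so $S_{d+1}\ge S_d^{1+1/d}/C_d$. By the upper bound, $S_d\to\infty$ as $B\to\infty$. ∎

### A.2 Proof of Lemma 3.2

Let level $k$ run forever from an arbitrary context. It produces tokens $X_t$, each labelled with the level $B_t$ that created it. Let $\mathcal F_t$ be generated by the first $t$ labelled tokens. We prove by induction on $k$ that, for all tokens $y$ and all $j\le k$,
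$$
\Pr[X_t=y\mid\mathcal F_{t-1}]=p_k(y\mid X_{<t}),\qquad
\Pr[X_t=y,\ B_t\le j\mid\mathcal F_{t-1}]\le p_j(y\mid X_{<t}).
$$
This is clear for $k=1$.

The rounds of level $k$ end exactly at the tokens labelled $k$. So a call to level $k$ returns a prefix of such a sequence, cut at a stopping time.

Now consider level $k+1$. Its history $\mathcal F_{t-1}$ determines where the current round began, which labelled draft tokens have been accepted in that round, and whether the draft is exhausted. Those acceptances depend only on the tokens seen so far and on independent coins. Conditioning on them therefore does not change the conditional law of the rest of the draft.

If the draft is exhausted, then $X_t$ is sampled from $p_{k+1}$ and labelled $k+1$, and both statements hold. Otherwise, the next draft token satisfies the inductive hypothesis, and verification turns it into a token with law $p_{k+1}$. For $j\le k$, this token has label at most $j$ only if it is the unchanged draft token and that token had label at most $j$. This completes the induction.

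At the target level, the two statements give
$$\Pr[B_t\le j\mid\mathcal F_{t-1}]\le\sum_y\min\{p_j(y\mid X_{<t}),\,p(y\mid X_{<t})\}.$$
The right side is one minus the total variation distance. Taking expectations proves the lemma. ∎

### A.3 The values of $F$ in Theorem 3.1

For $T\ge1$, the inequality $(1+Tc)(1+Tx)<T+1$ is equivalent to $c+x+Tcx<1$. Hence $\mathcal R_1=\{c+x+cx<1\}$, which has area
$$\int_0^1\frac{1-c}{1+c}\,dc=2\ln2-1 .$$

For general $s$, we use that the set $\{c,x\ge0:(\sqrt c+\sqrt x)^2<\ell\}$ has area $\ell^2/6$. First,
$$\frac{(1+Tc)(1+Tx)}{T+1}\le\frac1{T+1}+c+x+Tcx .$$
Take $T=\lfloor(cx)^{-1/2}\rfloor$, or let $T\to\infty$ if $cx=0$. This gives $g(c,x)\le(\sqrt c+\sqrt x)^2$, and so $F(s)\le6s^2$.

For the other direction, let $s>1$. Write $1+Tc=(1-c)+(T+1)c$, and likewise for $x$. The Cauchy–Schwarz inequality gives
$$g(c,x)\ge\Bigl(\sqrt{(1-c)x}+\sqrt{c(1-x)}\Bigr)^2 .$$
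Also $g(c,x)\ge\max\{c,x\}$, so $c,x<1/s$ on $\mathcal R_s$. Every point of $\mathcal R_s$ therefore satisfies $(1-1/s)(\sqrt c+\sqrt x)^2<1/s$. It follows that $F(s)\ge6(s-1)^2$. ∎

### A.4 Proof of Proposition 3.3

For each position of level 2's buffer, independently sample a token from level 1, verify it at level 2, and verify the result at the target. A position at which level 2 extends a fully accepted draft can be generated in the same way, because the verified token has law $p_2$.

Call a position *fatal* if the target rejects, *hard* if only level 2 rejects, and *easy* otherwise. Let $b$ be the probability of an easy position. At such a position, a sample of level 1 coincides with a sample of the target, so $b\le\alpha_1$. A hard position has probability $\alpha_2-b$, so $b\le\alpha_2$ and $a_2\le1-\alpha_2+b$.

Up to the first fatal position, the rounds of level 2 are exactly those in the proof of Lemma 2.2, with $T=T_1$ and $n=T_2$. The expected number of tokens per target round, including overshoot, is therefore the quantity $Y$ in (4). The expected cost of a target round is $1+f_2$. Target rounds are IID, so the actual speedup tends to $Y/(1+f_2)$.

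The proof of Lemma 2.2 bounds $Y$ itself by the right side of (3). So the proof of Theorem 2.3 for $d=2$ applies with this value of $b$, and with $Y$ in place of $\phi_{\alpha_2}(T_2)$. It gives $Y\le S_1^2(1+f_2)$. ∎
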